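\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\rule{2mm}{3mm}$}
\newenvironment{proof}{\par{\noindent \bf Proof:}}{\qed \par}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{The Networked Common Goods Game with Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Tan's \emph{networked common goods game} (NCGG), the best way to spend a divisible budget does not depend on the agent's concave utility function. We ask which budgets made of indivisible coins keep this property. Call a wallet of coins \emph{exact} if, for each coin, the running total of the smaller coins, taken from the largest down, never jumps over it. For increasing, strictly concave and differentiable utility functions we prove the following.
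\begin{itemize}
\item A wallet has a utility-independent optimal allocation at all ground levels if and only if it is exact. The optimum is then found greedily.

\item The same condition governs equilibrium. If all wallets are exact, pure Nash equilibria exist on every network and do not depend on the utility functions. Every other wallet occurs, opposite a suitably chosen second wallet, in a two-agent game with no pure Nash equilibrium.

\item With arbitrary wallets written in binary, deciding whether a pure Nash equilibrium exists is $\Sigma_2^p$-complete, even for two agents who both have access to every good.

\item With arbitrary wallets, one can still compute in polynomial time a single state that is a $4/3$-approximate equilibrium for all choices of utility functions.
\end{itemize}
\end{abstract}

\section{Introduction}

Several foundations support overlapping sets of charities. Each foundation has a few grants to award, of sizes fixed in advance. It cares about the total funding of each charity it supports, whoever provides the money.

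Several laboratories take part in joint projects. Each laboratory has a few staff members, some full-time and some part-time, and must assign each of them to one project. It benefits from the total labor that each of its projects receives.

If money and labor could be split at will, both situations would be instances of the networked common goods game of Tan \cite{Tan}. A notable feature of that game is that one can solve it without knowing the agents' utility functions. Each agent pours her resource into her poorest goods, whatever the form of her diminishing returns, and so the network determines the equilibrium.

Indivisibility can destroy this feature. Suppose three goods already hold $0$, $1$ and $2.5$, and an agent has grants of sizes $3$, $2$ and $2$. She can bring the goods to $(4,4,2.5)$, which is the only way to minimize the highest level, or to $(3,3,4.5)$, which is the only way to maximize the lowest. Her choice now depends on her utility function. For which collections of sizes can this happen? And when it does, can the game lose its equilibrium altogether? We show that one arithmetic condition answers both questions.

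\vspace{0.5em}
\noindent {\bf The Model.} A bipartite graph $G=(P,A,E)$ joins goods $p_1,\dots,p_n$ to agents $a_1,\dots,a_m$. We write $\Nb(a_j)\neq\emptyset$ for the set of goods adjacent to $a_j$. Good $p_i$ has a real \emph{ground level} $\alpha_i\geq 0$. Agent $a_j$ owns a \emph{wallet}, a finite collection of \emph{coins} of positive rational sizes. (The sizes in any one instance become integers after a change of unit.) We use the same letter for a coin and its size, and write $\vol(S)$ for the total size of a set $S$ of coins.

An \emph{allocation} of $a_j$ puts each of her coins on one good in $\Nb(a_j)$. Its \emph{load vector} lists the volume she puts on each good. A \emph{state} consists of one allocation for each agent. The \emph{level} $\omega_i$ of $p_i$ is $\alpha_i$ plus the volume of all coins on $p_i$, and $a_j$ receives $\sum_{p_i\in\Nb(a_j)}\U_j(\omega_i)$. We assume each $\U_j$ is \emph{admissible}: it is increasing, strictly concave and differentiable, and $\U_j(0)=0$. Different agents may have different utility functions. Equilibrium always means pure strategy Nash equilibrium.

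Let $w$ be a coin, and list the strictly smaller coins of the same wallet as $b_1\geq b_2\geq\cdots$. We say that $w$ is \emph{skipped} if, for some $r$,
\[
b_1+\dots+b_{r-1}\;<\;w\;<\;b_1+\dots+b_r .
\]
A wallet is \emph{exact} if none of its coins is skipped, and \emph{inexact} otherwise.

A wallet is exact if it has at most two coins, or if each size divides all larger sizes, or if each coin exceeds the total of the smaller ones. The wallets $\{12,7,5,1\}$ and $\{7,3,3,1,1,1,1\}$ are exact and of none of these kinds. The wallet $\{3,2,2\}$ is inexact, and so is a quarter with three dimes.

\vspace{0.5em}
\noindent {\bf Our Results.} We begin with the problem of a single agent.
\begin{itemize}
\item An exact wallet has the same optimal allocations for all admissible utility functions, and a greedy rule finds one. For every inexact wallet there are ground levels at which two admissible utility functions have no optimal allocation in common (Theorem \ref{thm:single}).
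\end{itemize}
We then show that every such dependence on the utility function can be turned into a failure of equilibrium.
\begin{itemize}
\item If all agents with inexact wallets share a utility function, best response dynamics reach an equilibrium on every network (Theorem \ref{thm:exist}).

\item A wallet is exact if and only if every two-agent instance in which one agent holds it has an equilibrium (Theorem \ref{thm:converse}). With four agents, equilibrium can fail even if nobody holds more than three coins (Theorem \ref{thm:three}).
\end{itemize}
Finally we consider unrestricted wallets.
\begin{itemize}
\item Existence of an equilibrium is $\Sigma_2^p$-complete for two agents on a complete network, with numbers written in binary (Theorem \ref{thm:hard}).

\item For rational data, a state in which no agent can improve her utility by more than a factor of $4/3$ can be found in polynomial time without knowing the utility functions (Theorem \ref{thm:approx}).
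\end{itemize}
The second wallet in Theorem \ref{thm:converse} is built for the purpose. We do not classify the wallets that guarantee an equilibrium when all agents hold the same one.

\vspace{0.5em}
\noindent {\bf Related Work.} Tan \cite{Tan} proves utility independence for divisible resources. That paper also introduces atomic resources of integral volume, but its proofs in the discrete setting treat atoms of equal volume. Divisible budgets have since been studied in donor coordination \cite{Brandt} and in budget-aggregation games \cite{Becker}; the latter allow agent-specific concave utility functions, as we do.

Simultaneous optimality for all concave objectives is well understood on base polyhedra and their integer points \cite{Fujishige,FrankMurota}, which cover divisible budgets and equal coins. Schoot Uiterkamp \cite{Schoot} proves converse results that characterize such polyhedra. Exact wallets fall outside this theory because their load vectors have uneven gaps: the wallet $\{5,2\}$ can put only $0$, $2$, $5$ or $7$ on a good.

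For unequal sizes, the closest work we know is that of Coffman, Garey and Johnson \cite{CGJ}. They show that greedy rules solve several packing and scheduling problems when each size divides the next. The idea of exchanging a large item for small items of the same total size comes from that setting, and our greedy rule is Graham's \cite{Graham}. It is also known that an optimal schedule can depend on the norm being minimized \cite{AAWY}. Theorem \ref{thm:single} replaces divisibility with a weaker condition that is both necessary and sufficient.

Equilibria are known to exist in several congestion models where a player controls many items. These include items of equal size \cite{TranThanh,HKP}, and weighted items on parallel links when every player minimizes her largest delay \cite{FKS}. Theorem \ref{thm:converse} is in the spirit of the results that identify matroids and polymatroids as the largest classes of strategy spaces guaranteeing equilibrium in congestion games \cite{ARV,HKP}. In those games a player is affected only by the resources she uses, whereas here she values every adjacent good. Existence of equilibrium is known to be $\Sigma_2^p$-complete for general integer programming games \cite{CLP}. If every agent has one coin, our game is load balancing on restricted identical links, and Theorem \ref{thm:approx} uses the algorithm of Gairing, L\"ucking, Mavronicolas and Monien \cite{GLMM} for that case.

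\section{The Common Goods Problem with Coins}\label{sec:single}

In this section there is one agent, and the contributions of all others are counted in the ground levels. We often use the following consequence of strict concavity: if two levels keep their sum and their distance strictly decreases, then total utility strictly increases for every admissible $\U$.

We also adopt a convention for counterexamples. An agent always spends the same volume, so adding an affine function to $\U$ does not change how she ranks her allocations. Neither does shifting all ground levels by a constant and translating $\U$ accordingly. We therefore allow negative ground levels in counterexamples, and describe an agent by a convex \emph{cost} $\varphi:\mathbb{R}\to\mathbb{R}$, meaning that she minimizes $\sum_i\varphi(\omega_i)$. If $\varphi$ is strictly convex and differentiable, the changes above make $-\varphi$ admissible on the bounded range of attainable levels. Otherwise we first approximate $\varphi$ uniformly on that range by such a function. There are finitely many states, so a close approximation preserves all strict preferences. In particular it creates no new optimal allocation and no new equilibrium. We write $t^+=\max\{t,0\}$.

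\subsection{Exact Wallets}

The definition of exactness tests only one way of paying for each coin with smaller ones. The first lemma shows that this test is enough.

\begin{lemma}\label{lem:change}
Let $w$ be a coin of an exact wallet. Let $S$ be a set of other coins of the wallet, none larger than $w$, with $\vol(S)\geq w$. Then some subset of $S$ has volume exactly $w$.
\end{lemma}
\begin{proof}
Suppose not, and let $w$ be a smallest coin for which the statement fails. Call a set \emph{bad} if it witnesses this failure. A bad set has volume greater than $w$ and consists of coins from the list $b_1\geq b_2\geq\cdots$ of coins smaller than $w$. Choose the bad set $S$ whose indicator vector in this list is lexicographically greatest.

Let $S_0=\{b_1,\dots,b_{r-1}\}$ be the longest initial segment of the list contained in $S$. We have $\vol(S_0)<w$. Otherwise, as $w$ is not skipped, an initial segment of $S_0$ would have volume $w$. Hence $S_1=S\setminus S_0$ is nonempty. The coin $b_r$ therefore exists, lies outside $S$, and is at least as large as every coin of $S_1$.

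Since $w$ is not skipped, $\vol(S_0)+b_r\leq w<\vol(S)$, and so $\vol(S_1)>b_r$. By the minimality of $w$, some subset of $S_1$ has volume $b_r$. Replace this subset by the coin $b_r$. The new set has the same volume as $S$, and each of its subset sums is a subset sum of $S$. It is thus bad and lexicographically greater than $S$, a contradiction.
\end{proof}

\subsection{Inexact Wallets}

From any skipped coin we can build an instance in which keeping all levels low conflicts with keeping all levels high. Part (ii) below will be used in Section \ref{sec:ne}. It says that lowering one group of goods by more than another can make the agent move volume \emph{away} from the first group.

\begin{lemma}\label{lem:conflict}
Let $W$ be an inexact wallet, with the unit chosen so that all its coins are multiples of $4$. There are disjoint sets of goods $Y$ and $Z$ with $|Y|\geq2$ and $|Z|\geq1$, ground levels $\alpha$ on $Y\cup Z$, and numbers $c>0$ and $\tau\geq0$ with the following properties.
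\begin{itemize}
\item[(i)] At $\alpha$, no allocation is optimal for both of the costs $t^+$ and $(4-c-t)^+$.
\item[(ii)] Obtain $\alpha'$ from $\alpha$ by subtracting $2$ on $Y$ and $1$ on $Z$, and let $\varphi(t)=2t^++(2-c-t)^+$. Every $\varphi$-optimal allocation at $\alpha$ puts volume at most $\tau$ on $Z$. Every $\varphi$-optimal allocation at $\alpha'$ puts volume at least $\tau+c$ on $Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w$ be skipped, and let $S=\{b_1,\dots,b_r\}$ be the initial segment that jumps over it. Put $c=b_r$ and $\sigma=\vol(S)$. Then
\[
\sigma-c+4\;\leq\; w\;\leq\;\sigma-4 ,
\]
and in particular $c\geq8$. Call a coin \emph{small} if it is strictly smaller than $c$. Let $k$ be the number of small coins and $\tau$ their volume.

The set $Z$ consists of $k+1$ goods of ground level $1-c$. The set $Y$ contains a good $p$ of ground level $-\sigma$ and a good $q$ of ground level $-w$. It also contains, for each coin $v\geq c$ outside $S\cup\{w\}$, a good of ground level $-v$.

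We define two allocations. Both put each such coin $v$ on its own good and put the small coins on $k$ different goods of $Z$.
\begin{itemize}
\item The \emph{packing} puts $S$ on $p$ and $w$ on $q$. One good of $Z$ stays at level $1-c$. All other levels lie in $[4-c,0]$.
\item The \emph{covering} puts $w$ on $p$, puts $S\setminus\{b_r\}$ on $q$, and puts $b_r$ on the remaining good of $Z$. These three goods reach levels $w-\sigma$, $\sigma-c-w$ and $1$. All levels lie in $[4-c,1]$.
\end{itemize}

For (i), the packing has cost zero under $t^+$, and the covering has cost zero under $(4-c-t)^+$. An allocation optimal for both would have all its levels in $[4-c,0]$. Each good of $Z$ would then receive a coin, and only small coins. This is impossible because $|Z|=k+1$.

For (ii), the packing has $\varphi$-cost $1$ at $\alpha$. A coin of size at least $c$ on a good of $Z$ lifts it to level at least $1$, which costs at least $2$. So an optimal allocation at $\alpha$ puts only small coins on $Z$, of volume at most $\tau$. At $\alpha'$ the covering has all levels in $[2-c,0]$, so the optimal cost is zero. An empty good of $Z$ now has level $-c$ and positive cost. An optimal allocation therefore puts at least $k+1$ coins on $Z$, and any $k+1$ coins have volume at least $\tau+c$.
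\end{proof}

\subsection{The Characterization}

The \emph{greedy rule} takes the coins in non-increasing order of size and puts each on a currently lowest good, breaking ties arbitrarily.

\begin{theorem}\label{thm:single}
The following are equivalent for a wallet $W$.
\begin{itemize}
\item[(a)] $W$ is exact.
\item[(b)] For every set of goods, all ground levels and every admissible $\U$, the optimal allocations are precisely those whose levels are a permutation of the greedy levels.
\item[(c)] For every set of goods and all ground levels, some allocation is optimal for all admissible $\U$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (b) implies (c), and (c) implies (a) by Lemma \ref{lem:conflict}(i) and our convention. To prove that (a) implies (b), we transform an arbitrary allocation into the greedy one, one coin at a time.

Suppose the coins preceding $w$ in the greedy order are already in their greedy positions, and count them in the ground levels. The greedy rule puts $w$ on a good $p_i$ of least ground level. Suppose $w$ currently lies on another good $p_k$. Let $\beta$ be the level of $p_k$ without $w$, so that $\beta\geq\alpha_k\geq\alpha_i$. Let $S$ be the set of remaining coins on $p_i$, and let $s=\vol(S)$. No coin of $S$ is larger than $w$.

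\vspace{0.3em}
\noindent{\sc Case I: $s\geq w$.} By Lemma \ref{lem:change} we can exchange $w$ with a subset of $S$ of the same volume. No level changes.

\noindent{\sc Case II: $s<w$.} Exchange $w$ with all of $S$. The two levels change from $(\alpha_i+s,\beta+w)$ to $(\alpha_i+w,\beta+s)$. Their distance changes from $(\beta-\alpha_i)+(w-s)$ to $|(\beta-\alpha_i)-(w-s)|$, so it does not increase.
\vspace{0.3em}

In both cases $w$ reaches $p_i$ and no earlier coin moves. Each step either preserves the multiset of levels or strictly increases total utility for every admissible $\U$. Hence the original allocation either has the greedy multiset of levels or is strictly worse than the greedy allocation for every admissible $\U$.
\end{proof}

\vspace{0.5em}
Divisibility reappears if we ask the same of a whole currency. If a denomination $c$ does not divide a larger denomination $w$, then $w$ together with $\lceil w/c\rceil$ coins of size $c$ is inexact. So all wallets drawn from a set of denominations satisfy (c) if and only if each denomination divides all larger ones.

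\section{Pure Strategy Nash Equilibrium}\label{sec:ne}

\subsection{Existence and Nash Dynamics}

In a step of \emph{best response dynamics}, one agent whose allocation is not optimal switches to an optimal one.\footnote{The restriction to best responses matters. It is asserted in \cite{Tan} that $\sum_i\sqrt{\omega_i}$ rises with every improving move, but this can fail even for divisible resources. If $\U(t)=2t-t^2$ on $[0,1]$, the move from levels $(0.8,0.1,0.1)$ to $(0.5,0.5,0)$ is improving and lowers that sum.}

\begin{theorem}\label{thm:exist}
Suppose all agents with inexact wallets have the same utility function. Then best response dynamics reach an equilibrium in finitely many steps, from every state and in every order of play. The set of equilibria does not depend on the utility functions of the agents with exact wallets.
\end{theorem}
\begin{proof}
Let $\U$ be the shared utility function, or any admissible function if all wallets are exact. By Theorem \ref{thm:single}, an agent with an exact wallet has the same best responses under her own utility function as under $\U$. Giving every agent the function $\U$ therefore changes neither the equilibria nor the steps of the dynamics. After this change, each step strictly increases $\sum_{i=1}^n\U(\omega_i)$, and there are finitely many states.
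\end{proof}

\vspace{0.5em}
If all wallets are exact and all coins and ground levels are integers, we may take the cost $t^2$ in this proof. The dynamics then stop within $(\sum_i\omega_i)^2$ steps.

\subsection{Nonexistence}

To prove a converse we need an opponent who changes many levels at once, by prescribed amounts, and has no other sensible move. The next lemma shows that a wallet can enforce this. Its proof is in the appendix.

\begin{lemma}\label{lem:switch}
Let $N\geq3$, let $d^1,\dots,d^R\in\mathbb{Z}^N$ each have coordinate sum zero, and let $L$ be a positive integer. One can construct in polynomial time a wallet of integer coins and a vector $\ell\in\mathbb{Z}^N$ such that, on $N$ goods,
\begin{itemize}
\item[(i)] $\ell+\sum_r s_rd^r$ is a load vector for every $s\in\{0,1\}^R$;
\item[(ii)] every other load vector differs from $\ell$ by more than $L$ in some coordinate.
\end{itemize}
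\end{lemma}

We call the load vectors in (i) the \emph{settings} of the wallet. Suppose its owner has a differentiable cost $\varphi$ such that $\varphi(t)-t^2$ is convex. Fix the allocations of the other agents, and suppose that the levels $\omega_i$ obtained when she plays $\ell$ satisfy
\begin{equation}\label{eq:large}
|\varphi'(\omega_i)|\leq L/N\qquad(i=1,\dots,N).
\end{equation}
Playing $\ell+v$ instead raises her cost by at least
\[
\sum_i\Big(v_i^2-\frac LN|v_i|\Big)\;\geq\;\|v\|_\infty^2-L\|v\|_\infty .
\]
So under (\ref{eq:large}), every load vector that is not a setting is strictly worse for her than $\ell$.

\begin{theorem}\label{thm:converse}
A wallet $W$ is exact if and only if every two-agent instance in which one agent holds $W$ has an equilibrium.
\end{theorem}
\begin{proof}
If $W$ is exact, at most one agent has an inexact wallet, and Theorem \ref{thm:exist} applies.

Let $W$ be inexact. Change the unit and take $Y,Z,\alpha,\alpha',c,\tau,\varphi$ as in Lemma \ref{lem:conflict}. Agent $a_1$ holds $W$, has cost $\varphi$, and is adjacent to $Y\cup Z$. Agent $a_2$ has cost $t^2$ and is adjacent to $Y\cup Z$ and to one further good $p_0$. Let $d$ be the vector equal to $-2$ on $Y$, to $-1$ on $Z$, and to $d_0=2|Y|+|Z|$ on $p_0$. Give $a_2$ the wallet of Lemma \ref{lem:switch} with the two settings $\ell$ and $\ell+d$. Let the vector of ground levels be $(\alpha,\gamma)-\ell$, where $\gamma$ is the coordinate of $p_0$. The numbers $\gamma$ and $L$ are chosen below. Thus $a_1$ faces $\alpha$ when $a_2$ plays $\ell$, and faces $\alpha'$ when $a_2$ plays $\ell+d$.

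Suppose $a_1$ puts volume $z$ on $Z$, and hence $\vol(W)-z$ on $Y$. When $a_2$ changes from $\ell$ to $\ell+d$, her cost changes by
\[
2\langle d,(\alpha,\gamma)\rangle+\|d\|_2^2+2\big(z-2\vol(W)\big).
\]
Since $d_0\neq0$, we can choose $\gamma$ so that this equals $2(z-\tau-c/2)$ for all $z$. The levels obtained when $a_2$ plays $\ell$ do not depend on $L$. We can therefore choose $L$ so that (\ref{eq:large}) holds for every allocation of $a_1$. In any equilibrium $a_2$ then plays a setting.

If she plays $\ell$, every best response of $a_1$ has $z\leq\tau$ by Lemma \ref{lem:conflict}(ii), so $a_2$ strictly prefers $\ell+d$. If she plays $\ell+d$, every best response of $a_1$ has $z\geq\tau+c$, so $a_2$ strictly prefers $\ell$. Hence there is no equilibrium.
\end{proof}

\vspace{0.5em}
The opponent above holds many coins. By Theorem \ref{thm:exist}, any instance without an equilibrium needs at least two agents with at least three coins each. The next theorem attains both bounds.

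\begin{theorem}\label{thm:three}
There is a four-agent instance with no equilibrium in which two agents hold the wallet $\{400,300,300\}$ and the other two hold one coin each.
\end{theorem}
\begin{proof}
For $j=1,2$, agent $a_j$ holds $\{400,300,300\}$ and is adjacent to three goods $p_j,q_j,r_j$. Their ground levels are $(-350,-201,0)$ for $j=1$ and $(-350,-120,0)$ for $j=2$. Agent $a_3$ has a coin of size $1$ and is adjacent to $r_1$ and $q_2$. Agent $a_4$ has a coin of size $5$ and is adjacent to $p_2$ and $q_1$. Agent $a_2$ has cost $(t-265)^++(19.5-t)^+$, approximated as in our convention. The other agents have cost $t^2$.

Wherever the two single coins lie, a best response of $a_j$, for $j=1,2$, has load vector $X=(600,400,0)$ or $X'=(400,300,300)$. Indeed, if she puts nothing on $r_j$, then $X$ is the unique split that brings $p_j$ and $q_j$ closest together. If she uses $r_j$, she must also use both other goods, since moving a coin from $r_j$ to an unused good would be an improvement. Each good then gets one coin, and the largest must go to the lowest good $p_j$. Without the single coins, the resulting levels are
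\[
\begin{array}{c|cc}
 & X & X'\\ \hline
(p_1,q_1,r_1) & (250,199,0) & (50,99,300)\\
(p_2,q_2,r_2) & (250,280,0) & (50,180,300)
\end{array}
\]

Consider an equilibrium. Let $s_j=1$ if $a_j$ plays $X$ and $s_j=0$ if she plays $X'$. From the table, $a_3$ chooses $r_1$ if and only if $s_1=1$, and $a_4$ chooses $q_1$ if and only if $s_2=1$. Hold these two coins in place. For $a_1$, the cost of $X$ minus the cost of $X'$ is
\[
60000+(29800+1000s_2)-(90000+600s_1)=1000s_2-600s_1-200 .
\]
This is positive if $s_2=1$ and negative if $s_2=0$, so $s_1=1-s_2$. For $a_2$ the same difference is $(35.5-s_1)-35=0.5-s_1$, so $s_2=s_1$. This is a contradiction.
\end{proof}

\section{Complexity of the Game}

With two wallets from Lemma \ref{lem:switch}, the game can simulate any two-player game in which the players choose bits and have quadratic costs. This determines the complexity of the following problem.

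\vspace{0.3em}
\noindent{\sc Equilibrium with Coins}

\noindent{\sc Instance:} A network, integer coins and ground levels written in binary, and admissible utility functions, given up to the largest attainable level as piecewise quadratic functions with rational data.

\noindent{\sc Question:} Does the game have an equilibrium?

\begin{theorem}\label{thm:hard}
{\sc Equilibrium with Coins} is $\Sigma_2^p$-complete, even for two agents who are both adjacent to every good.
\end{theorem}
\begin{proof}
The question is whether there exists a state at which all deviations are unprofitable, so it lies in $\Sigma_2^p$. For hardness we use the following $\Sigma_2^p$-complete problem \cite{Stockmeyer}: given a 3-CNF formula $\psi(x,y)$, is there a $y$ for which $\psi(\cdot,y)$ is unsatisfiable?

We first define a game on bits. Player 1 chooses $y$ and a bit $g$. Player 2 chooses $x$, a bit $f$, and three bits $z_{k1},z_{k2},z_{k3}$ for each clause $k$. Let $\lambda_k(x,y)$ be the number of true literals in clause $k$, which is an affine function of the bits. The players minimize
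\[
C_1=(f-g)^2,\qquad
C_2=2\sum_k(\lambda_k-f-z_{k1}-z_{k2}-z_{k3})^2-(f-g)^2 .
\]
With $f=0$, player 2 can always make the sum vanish. With $f=1$, she can do so if and only if $\psi(\cdot,y)$ is satisfiable. If it is unsatisfiable, then $f=g=0$ with a vanishing sum is an equilibrium. If it is satisfiable, every best response of player 2 has $f\neq g$, and player 1 then gains by flipping $g$. So the bit game has an equilibrium exactly on the yes-instances.

Next we express these costs by levels. Put $Q_-=2C_1-C_2$ and $Q_+=C_2-C_1$. Replace each bit $b$ by the sign $\sigma=2b-1$. Then $4Q_-$ and $4Q_+$ are integer combinations of $1$, signs, and products of two signs. For an integer $e$ we have
\[
2e\sigma\sigma'=(e\sigma+\sigma')^2-e^2-1,\qquad 2e\sigma=(e\sigma+1)^2-e^2-1 .
\]
Hence, up to additive constants, $8Q_\pm=\sum_{F\in\mathcal F_\pm}F^2$ for polynomial-size lists $\mathcal F_\pm$ of integer affine functions of the bits. Let $H$ be an integer exceeding all values of all the $|F|$. For each $F\in\mathcal F_-$ create two goods with intended levels $-H+F$ and $-H-F$. For each $F\in\mathcal F_+$ create two goods with intended levels $H+F$ and $H-F$. Let $N$ be the number of goods.

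Both agents are adjacent to all goods. Their costs are $\varphi_1(t)=t^2$ and $\varphi_2(t)=t^2+(t^+)^2$. At the intended levels their total costs are, up to additive constants,
\[
16(Q_-+Q_+)=16C_1\qquad\text{and}\qquad 16(Q_-+2Q_+)=16C_2 .
\]

It remains to supply the wallets. The vector of intended levels has the form $\omega^0+\sum_b b\,d^b$, where $b$ runs over the bits and each integer vector $d^b$ has coordinate sum zero. Apply Lemma \ref{lem:switch} to the vectors $d^b$ of player 2, with $L=8HN$. This gives the wallet of $a_2$, of volume $V$ say, and a vector $\ell^2$. Then apply it to the vectors of player 1, with $L=2N(2H+V)$, to get the wallet of $a_1$ and a vector $\ell^1$. Take ground levels $\omega^0-\ell^1-\ell^2$. Pairs of settings now produce exactly the intended levels.

Condition (\ref{eq:large}) holds for $a_1$ whatever $a_2$ does. It holds for $a_2$ whenever $a_1$ plays a setting. So both agents play settings in every equilibrium, and at a pair of settings all best responses are settings. The instance therefore has an equilibrium if and only if the bit game does.

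Both costs are strictly convex and differentiable, so no approximation is needed. A shift and an affine term, each of polynomial bit length, make the ground levels nonnegative and the utility functions admissible.
\end{proof}

\section{Approximate Equilibrium of the Game}

For arbitrary wallets, existence and utility independence both survive up to a constant factor. A state is a \emph{$\rho$-approximate equilibrium} if no agent can obtain more than $\rho$ times her current utility by reallocating her coins.

\begin{theorem}\label{thm:approx}
Given a network, wallets and rational ground levels, one can compute in polynomial time a state that is a $4/3$-approximate equilibrium for every choice of admissible utility functions.
\end{theorem}
\begin{proof}
Consider jobs of integer size, each restricted to a subset of identical links. The algorithm of \cite{GLMM} finds in polynomial time an assignment in which no job can lower the load it experiences by moving. After scaling, apply it with goods as links and coins as jobs, treating each ground level as a job confined to one link. In the resulting state, every coin $w$ that an agent $a_j$ has on a good $p_i$ satisfies
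\begin{equation}\label{eq:stable}
\omega_i-w\leq\omega_k\qquad\text{for all } p_k\in\Nb(a_j).
\end{equation}

Fix an agent, restrict attention to her goods, and count the other agents' coins in the ground levels. On the finite set of attainable levels, her utility function is a nonnegative combination of functions $\min\{t,h\}$ with $h>0$. So it suffices to treat one such function. Let $u$ be her current utility, $\Gamma$ her gain from some deviation, and $\lambda$ the lowest current level. If $\lambda\geq h$ then $\Gamma\leq0$, so assume $\lambda<h$. Let $D=\sum_i(h-\omega_i)^+$, and let $k$ be the number of goods above level $h$. Clearly $\Gamma\leq D$.

No allocation gives her more than $\sum_i\min\{\alpha_i,h\}+\sum_w\min\{w,h\}$. Group these terms according to the good on which each coin now lies. A good of level at most $h$ contributes $\omega_i$. A good above $h$ contributes $h$ if it has none of her coins. If it has a coin $w$ of hers, it contributes at most $h+(\omega_i-w)$, which is at most $h+\lambda$ by (\ref{eq:stable}). Hence $\Gamma\leq k\lambda$, and we may assume $\lambda>0$ and $\Gamma>0$.

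Each good of level at most $h$ satisfies $\omega_i\geq\lambda\geq(h-\omega_i)\lambda/(h-\lambda)$. Therefore
\[
u\;\geq\; kh+\frac{\lambda D}{h-\lambda}\;\geq\;\Gamma\left(1+\frac{h-\lambda}{\lambda}+\frac{\lambda}{h-\lambda}\right)\;\geq\;3\Gamma ,
\]
which gives $u+\Gamma\leq\frac43u$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:switch}}

\begin{proof}
We use the digit encoding familiar from reductions to subset sum. Take $R$ copies of the complete directed graph on the goods $1,\dots,N$. There will be one coin for each arc of each copy. List all directed cycles of length two or three, in all copies, as $C_0,C_1,\dots$. Give arc $e$ the \emph{nominal size}
\[
\nu(e)=\sum_{t:\,e\in C_t}4^t\;\geq\;1 .
\]
For a set $S$ of arcs, the base-$4$ digits of $\nu(S)$ are the numbers $|S\cap C_t|$, since these are at most $3$. Let $O_i$ be the set of arcs leaving $i$, in all copies.

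\vspace{0.3em}
\noindent\underline{Claim}. \emph{We have $\nu(S)=\nu(O_i)$ if and only if, in each copy, $S$ consists either of all arcs leaving $i$ or of all arcs entering $i$.}

\noindent\underline{Proof}. The equality says that $S$ has exactly one arc in each listed cycle through $i$, and none in any other listed cycle. The sets described have this property. Conversely, assume the property and fix a copy. The two-cycles avoiding $i$ show that every arc of $S$ is incident to $i$. The two-cycles through $i$ show that $S$ contains exactly one of $(i,k)$ and $(k,i)$ for each $k\neq i$. For distinct $j,k\neq i$, the cycle $i\to j\to k\to i$ shows that $S$ contains exactly one of $(i,j)$ and $(k,i)$. Hence $(i,j)\in S$ if and only if $(i,k)\in S$, which proves the claim.
\vspace{0.3em}

Consider an allocation that gives every good $i$ nominal load $\nu(O_i)$. Within a copy, it cannot give one good $i$ its outgoing arcs and another good $j$ its incoming arcs, as both would receive the coin $(i,j)$. So in each copy, either every coin lies on its tail or every coin lies on its head. All $2^R$ such choices are allocations, and all have the same nominal loads.

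We now perturb the sizes. In copy $r$, set $\varepsilon(i,N)=-d^r_i$ for $i<N$, and set $\varepsilon=0$ on all other arcs. Let $K=\sum_e|\varepsilon(e)|$ and $M=L+K+1$. The coin $e$ has size $M\nu(e)+\varepsilon(e)$, a positive integer. Let $\ell$ be the load vector obtained when every coin lies on its tail.

Moving all coins of copy $r$ to their heads changes the load of each good $i<N$ by $d^r_i$. It changes the load of good $N$ by $-\sum_{i<N}d^r_i=d^r_N$. This proves (i). Any other allocation gives some good $i$ a nominal load different from $\nu(O_i)$. The load of that good differs from $\ell_i$ by at least $M-K>L$, which proves (ii).

There are $RN(N-1)$ coins, each with $O(RN^3+\log M)$ bits, so the construction takes polynomial time.
\end{proof}

\end{document}
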